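# Total Stochastic Collapse: SGD Reduces Two-Layer ReLU Networks of Any Width to a Single Neuron

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient noise can hold stochastic gradient descent (SGD) near the simple subnetworks of a wide network. We ask whether SGD finds these subnetworks from an arbitrary start, and where the process ends. We answer both questions for two-layer ReLU classifiers trained by ordinary mini-batch SGD with weight decay. Take any data distribution with a density bounded above and below, any batch size, and any sufficiently small constant learning rate $\eta$. Then, at every width and from every initialization, SGD converges almost surely to the set of networks with a *single* distinct neuron. This holds even when the best such networks are strict saddles of the loss. For generic data the expected collapse time is at most $\exp(\eta^{-1+o(1)})$, uniformly in the width, and the exponent is sharp. A first stage of collapse takes only polynomially many steps and costs almost nothing in loss. Finally, we show that whether a decaying learning rate forces total collapse is decided at the scale $\eta_t\approx1/\log t$.

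## 1 Introduction

Chen, Kunin, Yamamura and Ganguli [1] proposed that SGD simplifies a network by attracting it to *invariant sets*, on which neurons vanish or coincide. They called this *stochastic collapse*, and gave conditions under which a smooth diffusion started near such a set stays near it. The proposal itself is global: a wide network, started anywhere and trained by the actual algorithm, should lose most of its independent neurons. A local criterion cannot say whether this happens, how many neurons remain, or how long it takes.

We settle these questions for two-layer ReLU networks. Both layers are trained, no noise is added to the parameters, and we take no limit in width or step size. The setting combines three directions left open in [1]: ReLU activations, curved invariant sets, and discrete updates. Our contributions are these.

1. We identify a curved invariant set, the networks with one distinct neuron (Sec. 3). For generic data it is attractive at arbitrarily small learning rates, whatever the curvature of the loss across it (Sec. 4).
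2. We prove that SGD converges to this set almost surely, from every initialization and at every width. For generic data we bound the collapse time independently of the width (Sec. 5).
3. We show that within $O(\eta^{-7/4})$ steps most of the squared norm already lies in $O(\eta^{-d})$ clusters of exponentially close neurons, where $d$ is the input dimension (Sec. 5).
4. We deduce that every stationary distribution of SGD is supported on one-neuron networks. We also prove a nearly matching lower bound on the collapse time and find the threshold for learning rate schedules (Sec. 6).

## 2 Related Work

**Attraction to invariant sets.** The criteria in [1–3] weigh noise against curvature near an invariant set. For a smooth model, they make a strict saddle attractive only above a positive noise level. Invariant sets of cloned neurons have also been linked to loss of plasticity [4].

The closest mechanism to ours is that of Zhao et al. [5]. They bound the time SGD needs to separate nearby ReLU neurons produced by pretraining, by summing the probabilities of inputs on which the gates disagree. We use the same device in Lemma B.1(a). To reach a global theorem we add two things: a proof that neurons with shared gates contract for general data, and a proof that SGD brings all neurons together from any state.

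**Global simplicity biases.** In linear networks, SGD with weight decay makes one-way jumps to lower rank [6], and gradient noise shrinks a determinant of the weights [7]. ReLU neurons align early in training from a small initialization [8]. Label-noise SGD aligns all neurons when the inputs are linearly independent, the second layer is frozen, and the activation belongs to a special class [9]. Mean-field analyses on finite data bound the number of distinct neurons in terms of the data [10, 11]. In [9–11] the simple network minimizes a loss or a regularized loss. In our setting it can be far from every minimizer.

**The long run of SGD.** When the noise is nondegenerate in every direction, SGD avoids strict saddles [12] and has a Gibbs-like long-run law that favors minimizers [13]. Mini-batch noise is degenerate on invariant sets, and our results show that this changes the outcome.

Our proof follows a familiar scheme from synchronization by noise: local stability, together with a noise realization that contracts the whole space [14]. The treatment of very small networks uses a boundary-averaging argument from stochastic persistence theory [15].

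## 3 The Invariant Set of One-Neuron Networks

Let $d\ge2$, and consider the network
$$f_\theta(x)=\sum_{i=1}^m a_i(w_i\cdot x)_+,\qquad \theta=(u_1,\dots,u_m),\quad u_i=(w_i,a_i)\in\mathbb R^{d+1}.$$
We make one standing assumption.

**A1 (Noisy data).** The pair $(x,y)$ has a density on $\{|x|\le1\}\times\{\pm1\}$ that is bounded above and below by positive constants.

This allows any labeling rule with a small rate of random flips. It also covers a finite training set with truncated Gaussian augmentation and label noise. Under A1 every neuron with $w_i\ne0$ is active on a fixed fraction of the data, so collapse cannot come from neurons falling silent.

The risk and the regularized loss are
$$\mathcal R(\theta)=\mathbb E\log\big(1+e^{-yf_\theta(x)}\big),\qquad \mathcal L(\theta)=\mathcal R(\theta)+\tfrac\lambda2|\theta|^2,\qquad\lambda>0.$$
Each SGD step draws $\beta$ fresh independent samples $(x_k,y_k)$. Write $\rho=1-\eta\lambda$ and $r_k=y_k/(1+e^{y_kf_\theta(x_k)})$. The step is $u_i\mapsto A^iu_i$, where
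$$A^i=\rho I+\eta G(g_i),\qquad G(g)=\begin{pmatrix}0&g\\ g^\top&0\end{pmatrix},\qquad g_i=\frac1\beta\sum_{k=1}^\beta r_kx_k\mathbf 1\{w_i\cdot x_k>0\}.\tag{1}$$

All results assume A1 and $0<\eta\le\eta_0$. Unless stated otherwise, the threshold $\eta_0$ and the positive constants $c,C$ depend only on $d$, $\lambda$, $\beta$ and the data law. In particular, **they do not depend on the width or the initialization.** We write $L=\log(1/\eta)$.

**Definition 3.1 (One-Neuron Set).** Let
$$\mathcal C=\{(c_1u,\dots,c_mu):u\in\mathbb R^{d+1},\ c_i\ge0\}.$$
The *diameter* $\delta$ of a set of nonzero neurons is the largest angle between two of them. We write $\delta(\theta)$ for the diameter of the whole layer.

A network in $\mathcal C$ computes a single ReLU, and $\operatorname{dist}(\theta,\mathcal C)\le|\theta|\,\delta(\theta)$. The cone $\mathcal C$ enlarges the set of identical neurons in [1] by allowing different scales.

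**Proposition 3.1 (Invariant Sets).** *Let $R^2=3/\lambda$. Both $\mathcal C$ and*
$$\Theta=\{\theta:\ |\theta|\le R,\ \ u_i\ne0\text{ and }|a_i|\le|w_i|\text{ for all }i\}$$
*are invariant. If every $w_i$ is nonzero initially, SGD enters $\Theta$ almost surely.*

The proof is in App. A.

## 4 The One-Neuron Set Attracts SGD at Arbitrarily Weak Noise

**Shared gates.** By (1), neurons that are active on the same inputs of a batch are multiplied by the same matrix. A group of diameter $\delta$ is split by a batch with probability $O(\delta)$. If the common matrices shrink $\delta$ geometrically, these probabilities are summable, and the group may never be split.

The population loss does have curvature coming from the ReLU kink, but SGD feels it only through these rare splits. The transverse noise variance is of order $\delta$ rather than $\delta^2$, so the smooth criteria of [1] do not apply.

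**Why the common matrices contract.** Weight decay rescales all neurons equally, so it does not reduce angles directly. It acts by forcing a persistent neuron to be stretched at rate $\lambda$. Since $G(g)$ has at most one positive eigenvalue, this stretching should pull nearby neurons together. However, the neuron can change sign, nearly vanish, or linger at saddles where angles grow. We control all these episodes with one Lyapunov function (App. C).

Explicit rates use a nondegeneracy condition on
$$g_0(w)=\tfrac12\,\mathbb E\big[yx\mathbf 1\{w\cdot x>0\}\big].$$

**A2 (Generic data).** $\gamma:=\min_{|w|=1}|g_0(w)|>0$. In this case we put $\kappa=\min(\lambda,\gamma)/5$.

This condition is open and dense. Indeed, $g_0$ is Lipschitz on the unit sphere, so its image in $\mathbb R^d$ is compact and has measure zero. Adding $y\,b\cdot x$ to the density translates that image by a fixed nonzero multiple of $b$. Hence A2 holds after almost every small perturbation of this form.

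**Theorem 4.1 (Attractivity without a Noise Threshold).** *Assume A2. If $\theta_0\in\Theta$ and $\delta(\theta_0)\le\varepsilon\le\eta^6$, then*
$$\mathbb P\Big[\delta(\theta_t)\le\sqrt\varepsilon\,e^{-\kappa\eta t}\text{ for all }t\ge0\Big]\ge1-C\varepsilon^{c/L^4}.$$

The proof is in App. D.

**An illustrative example.** Let $x$ be uniform on the unit disc, and let $y$ be independent of $x$ with $\mathbb P[y=1]=0.9$. Then $g_0(w)=\gamma w/|w|$ with $\gamma>0$. Take $\lambda<\gamma$. Every minimizer of $\mathcal L$ on $\mathcal C$ with at least two nonzero neurons is a strict saddle: pulling two copies apart, as in [16], has curvature $\lambda-\gamma<0$ (App. G). Nevertheless, $\mathcal C$ attracts SGD however small $\eta$ is.

## 5 SGD Collapses from Every Initialization

Our main theorem does not need A2.

**Theorem 5.1 (Total Collapse).** *For every width $m$ and every initialization $\theta_0\in\mathbb R^{m(d+1)}$,*
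$$\limsup_{t\to\infty}\frac1t\log\operatorname{dist}(\theta_t,\mathcal C)<0\qquad\text{almost surely.}$$

One might expect a wider network to resist collapse for longer, since more neurons must meet. For generic data there is a bound that holds at all widths.

**Theorem 5.2 (Width-Free Collapse Time).** *Assume A2 and let $\theta_0\in\Theta$. There is a random time $T$ such that*
$$\delta(\theta_t)\le e^{-\kappa\eta(t-T)}\quad\text{for all }t\ge T,\qquad\qquad \mathbb E\,T\le\exp(CL^5/\eta).$$
*If $\lambda<\gamma$, the remaining neuron does not vanish: almost surely,*
$$\liminf_{t\to\infty}\frac1t\sum_{s<t}|\theta_s|^2\ge\frac{\gamma-\lambda}4.$$

Both theorems are proved in App. E. The width drops out because one fixed sequence of mini-batches gathers all neurons of every network in $\Theta$ into a narrow cone. Each time that sequence occurs, the collapse has a fixed chance of being permanent.

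The noise is essential. Full-batch gradient descent in $\Theta$ decreases $\mathcal L$, by (A.3). Once its loss is below $\min_{\mathcal C}\mathcal L$, it stays away from $\mathcal C$ forever.

**The first stage of collapse.** Merging begins long before time $T$, and at that point it is harmless.

**Theorem 5.3 (Early Collapse).** *Let $\theta_0\in\Theta$, $\varepsilon\in(0,1)$, $n=\lceil\eta^{-9/8}\rceil$ and $N=\lceil\eta^{-7/4}\rceil$. Draw $t$ uniformly from $\{n,\dots,n+N-1\}$, independently of training. The neurons of $\theta_t$ can be divided into*

- *at most $C(\varepsilon\eta)^{-d}$ clusters, each of diameter at most $\exp(-\lambda\eta^{-1/8})$, and*
- *a remainder whose total squared norm has expectation at most $C(\varepsilon+\eta^{1/2})$.*

*Between any two fixed times up to $n+N$, the expected loss increases by at most $C\eta^{1/4}$.*

The proof is in App. F. The bound on the number of clusters ignores the width and decreases with the learning rate, in the direction observed in [1]. This stage also needs noise. In the example of Sec. 4, full-batch gradient descent keeps $m$ equally spaced rotations of a neuron equally spaced forever, by symmetry.

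## 6 Consequences for Generalization and Learning Rate Schedules

**Collapse does not stop at a good subnetwork.** Theorem 5.1 holds no matter how many neurons the task needs.

**Corollary 6.1.** *Every stationary distribution of SGD is supported on $\mathcal C$. From every initialization, almost surely,*
$$\liminf_{t\to\infty}\mathcal R(\theta_t)\ge\inf_{\mathcal C}\mathcal R\ge(\log2)\min_{|w|=1}\mathbb P[w\cdot x\le0].$$

For symmetric inputs the last bound is $\frac12\log2$, however small the Bayes risk is. Thus the benefit of a longer constant-rate phase, observed in [1], cannot continue indefinitely in this model when the task needs more than one neuron.

**How long a good network survives.** Say that $\theta_0\in\Theta$ lies *behind a barrier* if there are levels
$$\mathcal L(\theta_0)\le\ell_1<\ell_2<\min_{\mathcal C}\mathcal L$$
such that $|\nabla\mathcal L|$ is bounded away from zero on $\{\theta\in\Theta:\ell_1\le\mathcal L(\theta)\le\ell_2\}$. In the example of Sec. 4, this holds for every $\theta_0\in\Theta$ with $\mathcal L(\theta_0)<\min_{\mathcal C}\mathcal L$, and such points exist for all $m\ge2$ (App. G).

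**Proposition 6.1 (Lower Bound).** *Let $\theta_0$ lie behind a barrier. For all sufficiently small nonincreasing learning rates $\eta_t$,*
$$\mathbb P\Big[\max_{t\le n}\mathcal L(\theta_t)>\ell_2\Big]\le\sum_{t<n}e^{-c/\eta_t}.$$
*Here $c$ and the required smallness also depend on the barrier.*

At a constant rate, collapse from such a point therefore takes at least $e^{c'/\eta}$ steps with high probability, for some $c'>0$. So Theorem 5.2 is sharp up to the logarithmic factor in the exponent.

**A threshold for schedules.** Fix $\alpha>0$. In epoch $k\ge0$, use the rate $\eta^{(k)}=2^{-k}\eta$ for $n_k=\lceil\exp((\eta^{(k)})^{-\alpha})\rceil$ steps. The rate at step $t$ is then of order $(\log t)^{-1/\alpha}$.

**Theorem 6.1 (Slow Decay Forces Collapse).** *Let $\theta_0\in\Theta$.*

1. *If $\alpha>1$ and A2 holds, then $\delta(\theta_t)\to0$ almost surely.*
2. *If $\alpha<1$ and $\theta_0$ lies behind a barrier, then $\mathcal L(\theta_t)\le\ell_2$ for all $t$, with probability tending to one as $\eta\to0$.*

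The scale $1/\log t$ is the one known from simulated annealing [17]. There, slower cooling guarantees a global minimum. Here it guarantees a single neuron.

## 7 Conclusion

For two-layer ReLU classifiers with weight decay and noisy data, stochastic collapse is global, needs no minimum noise level, and ends at one neuron. It starts with a fast merging of redundant neurons and finishes, much later, by merging useful ones. Any generalization benefit on a task that needs several neurons must therefore belong to a transient stage of constant-rate training.

**Limitations and future directions.** We assume a scalar output, no biases, positive weight decay, a small learning rate, and inputs with a density. The argument relies on the ReLU kink, so it does not explain the GELU experiments of [1]. Total collapse can be exponentially slow, and the number of clusters in Theorem 5.3 is exponential in $d$. We do not prove that the early stage improves test error. Natural next problems are to count the neurons between the two time scales and to treat several outputs, where the analogue of $G$ has several expanding directions.

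## Appendix A. Basic Estimates

We write $\Delta$ for a one-step increment, $\mathbb E_t$ for expectation given the past at time $t$, and $\hat u=u/|u|$. Put
$$\bar g_i=\mathbb E_tg_i,\qquad h_i=\langle\hat u_i,G(\bar g_i)\hat u_i\rangle,\qquad\Phi_i=|\bar g_i|-2h_i.$$
Then $\nabla_i\mathcal L=(\lambda I-G(\bar g_i))u_i$. For a given neuron we decompose $g=g_\parallel\hat w+g_\perp$ with $g_\perp\perp w$. We always have $|g|\le1$, and the eigenvalues of $G(g)$ are $|g|,0,\dots,0,-|g|$.

If $|\theta|\le R$, then $c\le|r_k|\le1$, and A1 gives two facts.

**(F1)** $\mathbb P[|e\cdot x|\le s]\le Cs$ for every unit vector $e$.

**(F2)** Fix $w\neq0$ and a label. With probability at least $c$, the whole batch has this label and lies in a small ball around a point of norm $1/2$ at angle $\pi/4$ from $w$. On this event $|g_\parallel|,|g_\perp|\ge c$.

Since $\sum_i\langle u_i,G(g_i)u_i\rangle=\frac2\beta\sum_kr_kf_\theta(x_k)$ and $r_kf_\theta(x_k)\le\frac12$, one step satisfies
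$$|\theta'|^2\le(\rho^2+\eta^2)|\theta|^2+\frac{4\rho\eta}\beta\sum_kr_kf_\theta(x_k)\le(1-\eta\lambda)|\theta|^2+2\eta.\tag{A.1}$$
For $Q(u)=|w|^2-a^2$, expanding the squares gives
$$Q(Au)=(\rho^2-\eta^2g_\parallel^2)\,Q(u)+\eta^2a^2|g_\perp|^2.\tag{A.2}$$
Both formulas also hold for full-batch steps, with expectations in place of batch averages.

Finally, a step of either kind from $\theta\in\Theta$ satisfies
$$\Delta\mathcal L\le\nabla\mathcal L\cdot\Delta\theta+C|\Delta\theta|^2,\qquad|\Delta\theta|\le C\eta.\tag{A.3}$$
To see this, note that $|\Delta f|\le C|\Delta\theta|$ and that the logistic loss has bounded first and second derivatives. The error in linearizing the output of neuron $i$ is at most
$$|\Delta a_i||\Delta w_i|+|a_i||\Delta w_i|\,\mathbf 1\{|w_i\cdot x|\le|\Delta w_i|\}.$$
Its mean over $x$ is at most $C|\Delta u_i|^2$, by (F1) and $|a_i|\le|w_i|$.

**Proof of Proposition 3.1.** Positively proportional neurons have the same matrix $A^i$, so $\mathcal C$ is invariant. The invariance of $\Theta$ follows from (A.1), (A.2) and the invertibility of $A^i$. By (A.1), the ball $|\theta|\le R$ is entered in bounded time.

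A nonzero $w_i$ almost surely stays nonzero, since its vanishing would put an active input on a line determined by the other samples.

Suppose $Q(u_i)<0$. On the event (F2) with label $\operatorname{sign}(a_i)$, we have $|a_i'|\ge\rho|a_i|$ and $Q'\ge\rho^2Q+c\eta^2a_i^2$. Since $Q\ge-a_i^2$, at most $C\eta^{-2}$ consecutive steps of this kind make $Q$ nonnegative. Their probability is bounded below uniformly in the state. So each neuron almost surely reaches $Q\ge0$, and it stays there by (A.2). ∎

## Appendix B. Neurons with Shared Gates

Let $\theta_0\in\Theta$. Fix a group of neurons with diameter $\delta_t$, and a member $i$. A step *splits* the group if some input of the batch activates some but not all of its members. Let $M_t=A^i_{t-1}\cdots A^i_0$. For coordinate vectors $e_k\ne e_l$ of $\mathbb R^{d+1}$, put
$$J_t^{kl}=\log|M_te_k\wedge M_te_l|-2\log|M_t\hat u_i(0)|,\qquad J_t=\max_{k\ne l}J_t^{kl}.$$

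**Lemma B.1.**

*(a) Given the past, step $t$ splits the group with probability at most $C\delta_t$.*

*(b) $J_0^{kl}=0$, $|\Delta J_t^{kl}|\le C\eta$, and $\mathbb E_t\Delta J_t^{kl}\le\eta\Phi_i(\theta_t)+C\eta^2$.*

*(c) Suppose no step before $t$ splits the group, $\max_{s<t}\delta_s\le1$, and $\eta\sum_{s<t}\delta_s\le1$. Then $\delta_t\le Ce^{J_t}\delta_0$.*

*Proof.* (a) In $\Theta$ we have $|\hat w_j-\hat w_i|\le C\delta_t$ for every member $j$. A splitting input therefore satisfies $|\hat w_i\cdot x|\le C\delta_t$. Apply (F1).

(b) For orthonormal vectors $v,v'$ and $G=G(g_i)$,
$$\begin{aligned}\log|Av|&=\log\rho+\eta\langle v,Gv\rangle+O(\eta^2),\\ \log|Av\wedge Av'|&=2\log\rho+\eta\big(\langle v,Gv\rangle+\langle v',Gv'\rangle\big)+O(\eta^2).\end{aligned}\tag{B.1}$$
Take conditional expectations. The trace of $G(\bar g_i)$ on any plane is at most the sum of its two largest eigenvalues, which is $|\bar g_i|$.

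(c) Every member satisfies $u_j(t)=M_tu_j(0)$. The function $v\mapsto\log|Av|$ is $C\eta$-Lipschitz on the unit sphere. Summing over steps gives $|M_t\hat u_j(0)|\ge c|M_t\hat u_i(0)|$. Hence
$$|\hat u_i(t)\wedge\hat u_j(t)|\le Ce^{J_t}\,|\hat u_i(0)\wedge\hat u_j(0)|.$$
These wedge norms are the sines of the angles, and $\delta_t\le1+C\eta<\pi/2$. The claim follows. ∎

**Lemma B.2.** *Let $X_t$ be known at time $t+1$, with $|X_t|\le K\eta$. Suppose that, for some $b>0$ and some integer $n$, $\mathbb E_s\sum_{t=s}^{s+n-1}X_t\le b\eta n$ for every $s$. Then*
$$\mathbb P\Big[\exists t:\ \sum_{s<t}X_s>2b\eta t+D\Big]\le Ce^{-cD/(\eta n)},$$
*where $c,C$ depend only on $K$ and $b$.*

*Proof.* Let $Y_j$ be the sum over the $j$th block of $n$ steps, divided by $\eta n$. Then $|Y_j|\le K$, and its conditional mean is at most $b$. By Hoeffding's lemma, $\exp(c\sum_{j\le k}(Y_j-2b))$ is a supermartingale for $c=2b/K^2$. Apply the maximal inequality, noting that an incomplete block contributes at most $K$. ∎

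## Appendix C. A Lyapunov Function for One Neuron

Let $\Sigma=\{u=(w,a):|u|=1,\ |a|\le|w|\}$ and $\mathcal M=\Sigma\times[0,R^2]$. A point $\omega=(u,S)$ represents the neuron $\sqrt S\,u$, with output $f_\omega(x)=Sa(w\cdot x)_+$. We keep its direction even when $S=0$. Define $g,\bar g,A,h,\mathcal L$ for this one-neuron network.

SGD acts on $\mathcal M$ by $\omega\mapsto(Au/|Au|,\,S|Au|^2)$. We have $|\Delta\omega|\le C\eta$ and $\mathbb E\Delta\omega=\eta v+O(\eta^2)$, where
$$v(\omega)=\big(G(\bar g)u-hu,\ \ 2S(h-\lambda)\big).$$
So every fixed function $\chi$ with Lipschitz gradient satisfies
$$\mathbb E\Delta\chi=\eta\,v\cdot\nabla\chi+O(\eta^2).\tag{C.1}$$
By (F1), $\bar g$ is Lipschitz, and $\mathcal L$ and $h=2a\,\mathbb E[r\,(w\cdot x)_+]$ have Lipschitz gradients near $\mathcal M$. Also $|\bar g-g_0(w)|\le S|a|$.

Let
$$Z_+=\{\omega:\ v=0,\ h=|\bar g|\}$$
be the set of equilibria at which $u$ is a top eigenvector of $G(\bar g)$. The next lemma says that only these equilibria matter for time averages.

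**Lemma C.1.** *Let $\Psi:\mathcal M\to\mathbb R$ be continuous and negative on $Z_+$. For small $\eta$ there is a $(C/\eta)$-Lipschitz function $W$ with $|W|\le CL^4$ and $\mathbb E\Delta W\ge\eta\Psi$ on $\mathcal M$. The constants may depend on $\Psi$.*

*Proof.* **Step 1: the other equilibria.** Choose $\varepsilon>0$ with $\Psi+3\varepsilon<0$ on $Z_+$, and let $Z=\{v=0,\ \Psi+3\varepsilon\ge0\}$.

At a zero of $v$, the vector $u$ is an eigenvector of $G(\bar g)$ with eigenvalue $h$. If $S>0$, then $h=\lambda>0$, so the point lies in $Z_+$. The same holds if $\bar g=0$. Hence on the compact set $Z$ we have $S=0$ and $|g_0(w)|\ge2\nu$ for some $\nu>0$. It is the union of two compact sets:
$$Z_1=Z\cap\{h=-|g_0(w)|\},\qquad Z_2=Z\cap\{a=0,\ g_0(w)\cdot w=0\}.$$
For $j=1,2$ we construct a relatively open set $U_j\supset Z_j$, independent of $\eta$, and a $(C/\eta)$-Lipschitz function $V_j$ on $\mathcal M$ with $|V_j|\le CL$, such that
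$$\mathbb E\Delta V_j\ge c\eta\quad\text{and}\quad\mathbb E(\Delta V_j)^2\le C\,\mathbb E\Delta V_j\qquad\text{on }U_j.\tag{C.2}$$

**Step 2: leaving $Z_1$.** Let $U_1=\{h<-\nu\}$, $q=Q(u)\ge0$ and $V_1=\log(q+\eta)$. By (A.2),
$$\Delta q=-2\eta q\langle u,G(g)u\rangle+\eta^2a^2|g_\perp|^2+O\big(\eta^2(q+\eta)\big).$$
In particular $|\Delta V_1|\le C\eta$. On $U_1$ we have $|a|\ge\nu/2$, and (F2) gives $\mathbb E|g_\perp|^2\ge c$. Thus
$$\mathbb E\Delta V_1\ge\eta\,\frac{2\nu q+c\eta}{q+\eta}-C\eta^2,$$
which proves (C.2).

**Step 3: leaving $Z_2$.** Let $\phi(w)=g_0(w)\cdot w$, whose gradient is $g_0$. For a small constant $\zeta$, put
$$F=a\phi+\tfrac\nu2a^2,\qquad H=a^2+\phi^2+\eta,\qquad U_2=\{|a|<\zeta,\ S<\zeta,\ |g_0|>\nu\}.$$
Write $\tilde\eta=\eta/\rho$ and $\tilde u=Au/\rho=(w+\tilde\eta ag,\ a+\tilde\eta\,g\cdot w)$. Taylor expansion gives
$$F(\tilde u)-F(u)=\tilde\eta\big[(\phi+\nu a)\,g\cdot w+a^2\,g\cdot g_0\big]+\tfrac\nu2\tilde\eta^2(g\cdot w)^2+O(\eta^2|a|).$$
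The function $F$ is homogeneous of degree two, $|F(\tilde u)|\le CH$, and $|\tilde u|^2=1+O(\eta|a|+\eta^2)$. Normalizing $\tilde u$ therefore changes $F$ by $O(\eta(|a|+\eta)H)$.

On $U_2$, the mean of the bracket is
$$\phi^2+\nu a\phi+|g_0|^2a^2+O(\zeta H)\ \ge\ \tfrac12(\phi^2+\nu^2a^2)-C\zeta H.$$
Also $\mathbb E(g\cdot w)^2\ge c$ by (F2). For small $\zeta$ we obtain, on $U_2$,
$$\mathbb E\Delta F\ge c\eta H,\qquad(\Delta F)^2\le C\eta^2H.$$

Let $V_2=\operatorname{arsinh}(F/(K\eta))$ and $D=(F^2+K^2\eta^2)^{1/2}$. As a function of $F$, $V_2$ has first derivative $1/D$ and second derivative at most $1/D^2$ in absolute value. For a large constant $K$ we have $|\Delta F|\le D/2$. Hence
$$\Delta V_2\ge\frac{\Delta F}D-\frac{2(\Delta F)^2}{D^2},\qquad(\Delta V_2)^2\le\frac{4(\Delta F)^2}{D^2}\le\frac CK\cdot\frac{\eta H}D.$$
For large $K$, it follows that $\mathbb E\Delta V_2\ge c\eta H/D$. Once $K$ is fixed, $D\le CH$. This proves (C.2).

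**Step 4: gluing.** Choose smooth functions $\chi_j$ with values in $[0,1]$, equal to one on $Z_j$ and zero on $\mathcal M\setminus U_j$. Dropping the index,
$$\Delta(\chi^2V)=\chi^2\Delta V+V\Delta(\chi^2)+\Delta(\chi^2)\Delta V.$$
By (C.1), the second term has mean at least $-CL\eta(|v|+\eta)$. Since $|\Delta(\chi^2)|\le C\eta\chi+C\eta^2$, the third has mean absolute value at most
$$C\eta\chi\sqrt{\mathbb E(\Delta V)^2}+C\eta^2L\le\tfrac12\chi^2\,\mathbb E\Delta V+C\eta^2L,$$
by (C.2). Thus $\mathbb E\Delta(\chi^2V)\ge\eta(c\chi^2-CL|v|-C\eta L)$.

The function $\chi_1^2+\chi_2^2+|v|$ is positive on the compact set $\{\Psi+3\varepsilon\ge0\}$. Hence $\Psi+3\varepsilon\le C(\chi_1^2+\chi_2^2+|v|)$ on $\mathcal M$. A large constant multiple $W_1$ of $\chi_1^2V_1+\chi_2^2V_2$ therefore satisfies, for some constant $K_0$,
$$\mathbb E\Delta W_1\ge\eta\big(\Psi+2\varepsilon-K_0L|v|\big).\tag{C.3}$$

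**Step 5: away from equilibria.** Let $b=|G(\bar g)u-hu|$ and $E=S(b^2+(h-\lambda)^2)$. Then
$$v\cdot\nabla\mathcal L=-E,\qquad v\cdot\nabla h\ge2b^2-C\sqrt E,\qquad|v|\le b+C\sqrt E.$$
The first identity follows from $\nabla_u\mathcal L=-SG(\bar g)u$ and $\partial_S\mathcal L=(\lambda-h)/2$. For the second, holding the residual fixed gives $\nabla_uh=2G(\bar g)u$, which contributes $2b^2$. The residual itself changes along $v$ at rate at most $CS(b+|h-\lambda|)\le C\sqrt E$.

Put $W_2=K_1L^2h-K_2L^4\mathcal L$, $X=Lb$ and $Y=L^2\sqrt E$. By (C.1),
$$\eta^{-1}\mathbb E\Delta W_2-K_0L|v|\ge(2K_1X^2-K_0X)+\big(K_2Y^2-C(K_0+K_1)Y\big)-C(K_1+K_2)\eta L^4.$$
Choose $K_1$ large, then $K_2$ large, then $\eta$ small. The right side is then at least $-2\varepsilon$. By (C.3), $W=W_1+W_2$ has the required properties. ∎

**Transfer to wide networks.** For $\theta_t\in\Theta$, put $\omega_t=(\hat u_1(t),|\theta_t|^2)$ and $\delta=\delta(\theta_t)$. Then $\|f_{\theta_t}-f_{\omega_t}\|_\infty\le C\delta$ on the unit ball. So $\bar g_1$ and $h_1$ differ from their values at $\omega_t$ by $O(\delta)$.

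Apply the same batch to $\theta_t$ and to the one-neuron state $\omega_t$. The two resulting points of $\mathcal M$ are within $C\delta$ unless the batch splits the layer, which has probability at most $C\delta$. The Lipschitz bound on $W$ gives
$$\mathbb E_t\big[W(\omega_{t+1})-W(\omega_t)\big]\ge\eta\Psi(\omega_t)-C\eta^2\qquad\text{whenever }\delta(\theta_t)\le\eta^3.\tag{C.4}$$
We will use only three functions $\Psi$, each determined by $\lambda$ and the data law.

## Appendix D. Proof of Theorem 4.1

Let $\sigma$ be the first time that $\delta(\theta_t)>\eta^3$. Consider the following property of a constant $\kappa>0$ and an integer $n\ge1/\eta$:
$$\mathbb E\sum_{t<n\wedge\sigma}\big(\Phi_1(\theta_t)+4\kappa\big)\le\frac{\kappa n}2\qquad\text{for every width and every }\theta_0\in\Theta.\tag{D.1}$$

**Lemma D.1.** *Assume (D.1), and let $\theta_0\in\Theta$ with $\delta(\theta_0)\le\varepsilon\le\eta^6$. Put $\bar\delta_t=\sqrt\varepsilon\,e^{-\kappa\eta t}$. Let the failure time $\tau$ be the first $t\ge1$ such that $\delta(\theta_t)>\bar\delta_t$ or step $t-1$ splits the layer. Then, for every $s\ge0$,*
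$$\mathbb P[s\le\tau<\infty]\le C\,\bar\delta_s^{\,c/(\eta n)}.$$

*Proof.* By Lemma B.1(a), a failure by splitting at time $s$ or later has probability at most $C\bar\delta_s/\eta\le C\bar\delta_s^{2/3}$.

Suppose instead that $\tau=t\ge s$ without a split. Then $t\le\sigma$, and Lemma B.1(c) with $i=1$ gives $\bar\delta_t<Ce^{J_t}\varepsilon$. Therefore
$$J_t+2\kappa\eta t>\log(1/\bar\delta_t)-C\ge\log(1/\bar\delta_s)-C.$$
Put $X_t=(\Delta J_t^{kl}+4\kappa\eta)\mathbf 1\{t<\sigma\}$. By Lemma B.1(b), (D.1) and the Markov property, each block of $n$ steps has conditional mean at most $\kappa\eta n$. Apply Lemma B.2 with $b=\kappa$, and sum over the pairs $k,l$. ∎

Now assume A2. On $Z_+$ we have $h=|\bar g|$, and this equals $\lambda$ if $S>0$ and is at least $\gamma$ if $S=0$. So $\Psi=|\bar g|-2h+4\kappa$ is at most $-\kappa$ on $Z_+$.

Summing (C.4) bounds the left side of (D.1) by $CL^4/\eta+C\eta n$. Hence (D.1) holds with $n=O(L^4/\eta)$. Lemma D.1 with $s=0$ proves Theorem 4.1. ∎

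## Appendix E. Proofs of Theorems 5.1 and 5.2

### E.1 A sequence of batches that gathers every neuron

**Lemma E.1.** *For each $\varepsilon\in(0,\eta]$ there are an integer $n_\varepsilon\le C\eta^{-1}\log(1/\varepsilon)$ and an event of probability at least $\eta^{Cn_\varepsilon}$, determined by the first $n_\varepsilon$ batches, with the following property. On this event, for every width and every $\theta_0\in\Theta$, the network at time $n_\varepsilon$ has $\delta\le\varepsilon$ and $a_i\ge|w_i|/2$ for all $i$. The same holds if the residuals $r_k$ are replaced by $y_k/2$.*

*Proof.* For a unit vector $e$, say that a batch has *type $e$* if all its labels are $+1$ and all its inputs are within $\eta^3$ of $e/2$. Each type has probability at least $\eta^C$. We prescribe a sequence of types. The only property of the residuals we use is $c\le r_k\le1$.

Follow any neuron through $\hat w$ and $\xi=a/|w|\in[-1,1]$. If no input activates it, these do not change. Otherwise we say it is *hit*, and then $g=se+O(\eta^3)$ with $c\le s\le\frac12$, and $g_\parallel\ge0$. All inputs activate it if $\hat w\cdot e>2\eta^3$, and none does if $\hat w\cdot e<-2\eta^3$. With $\tilde\eta=\eta/\rho$, a hit gives
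$$\Delta\hat w=\eta s\xi\big(e-(\hat w\cdot e)\hat w\big)+O(\eta^2),\qquad\xi'=\frac{\xi+\tilde\eta g_\parallel}{\sqrt{(1+\tilde\eta\xi g_\parallel)^2+\tilde\eta^2\xi^2|g_\perp|^2}}.\tag{E.1}$$
The second formula implies
$$\Delta\xi=\eta g_\parallel(1-\xi^2)+O(\eta^2),\tag{E.2}$$
$$\Delta\xi\ge c\eta g_\parallel(1+\xi)+c\eta^2|g_\perp|^2\qquad\text{if }\xi\le-\tfrac12.\tag{E.3}$$

*Phase 1: make all output weights positive.* Cycle through a fixed $\pi/20$-net of the unit sphere. During one cycle $\hat w$ moves by $O(\eta)$. Each cycle therefore contains a type at angle between $\pi/6$ and $\pi/3$ from the current $\hat w$, for which $g_\parallel,|g_\perp|\ge c$.

While $\xi\le-\frac12$, (E.3) shows that each cycle multiplies $1+\xi+\eta$ by at least $1+c\eta$. While $|\xi|\le\frac34$, (E.2) shows that each cycle increases $\xi$ by at least $c\eta$. No step decreases $\xi$ by more than $C\eta^2$. So after $CL/\eta$ steps all neurons have $\xi\ge\frac12$. The next two phases last $O(1/\eta)$ steps, so $\xi\ge\frac14$ throughout them.

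*Phase 2: form two groups.* Cycle through the normalizations of the vectors $\pm e_1\pm\eta^2e_k$, $2\le k\le d$. Every unit vector has inner product at least $c\eta^2$ with one of them. A neuron does not turn until it is hit, so each neuron is hit in each cycle.

Let $z=\hat w\cdot e_1$. A hit by a type near $\pm e_1$ requires $\pm z\ge-C\eta^2$. By (E.1), every hit gives
$$|z'|\ge|z|+c\eta(1-z^2)-C\eta^2.$$
After $C/\eta$ steps, every $\hat w$ is within angle $0.1$ of $e_1$ or $-e_1$.

*Phase 3: move one group.* Put $e(\vartheta)=e_1\cos\vartheta+e_2\sin\vartheta$, and use type $e(2\pi/3)$ for $C/\eta$ steps. The group near $e_1$ is never hit. The other group is always hit, and by (E.1) it ends within angle $0.1$ of $e(2\pi/3)$.

*Phase 4: merge the groups.* Use type $e=e(\pi/3)$ from now on, and let $z=\hat w\cdot e$. Initially all neurons have $z\ge0.4$ and $\xi\ge\frac14$. While this holds, all are multiplied by the same matrix, and
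$$\Delta z\ge c\eta(1-z^2)-C\eta^2,\qquad\Delta\xi\ge c\eta(1-\xi^2)-C\eta^2.$$
So it holds forever, and $z,\xi\ge0.9$ from step $C/\eta$ of this phase onward. Then all angles between neurons are acute, and
$$\langle\hat u,G(g)\hat u\rangle=\frac{2\xi}{1+\xi^2}\,g\cdot\hat w\ge\tfrac34|g|.$$
By (B.1), each step multiplies the sine of every such angle by at most $\exp(-\frac12\eta|g|+C\eta^2)\le e^{-c\eta}$. A further $C\eta^{-1}\log(1/\varepsilon)$ steps finish the proof. ∎

### E.2 Proof of Theorem 5.2

Assume (D.1). Let $\varepsilon=\min(\eta^6,e^{-K\eta n})$ for a large constant $K$. Lemma D.1 gives $\mathbb P[\tau<\infty]\le\frac12$. Summing its bound over $s$ gives $\mathbb E[\tau;\tau<\infty]\le Cn$.

Divide training into rounds. A round first runs for $n_\varepsilon$ steps. If then $\delta>\varepsilon$, the round ends. Otherwise it continues until the failure time of Lemma D.1, counted from that moment.

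By Lemma E.1, each round lasts forever with conditional probability at least $\frac12\eta^{Cn_\varepsilon}$. Let $T$ be the time $n_\varepsilon$ steps into the round that lasts forever. Then
$$\delta(\theta_t)\le e^{-\kappa\eta(t-T)}\quad(t\ge T),\qquad\mathbb E\,T\le2\eta^{-Cn_\varepsilon}(n_\varepsilon+Cn).\tag{E.4}$$
Under A2, both $n$ and $n_\varepsilon$ are $O(L^4/\eta)$. This gives the stated bound on $\mathbb E\,T$.

Now let $\lambda<\gamma$. On $Z_+$ we have $h+S=|\bar g|+S\ge\gamma$, so $\Psi=\frac12(\gamma+\lambda)-h-S$ is negative there. Almost surely (C.4) applies at all large times. Since $W$ is bounded, the strong law for bounded martingale differences gives
$$\limsup_{t\to\infty}\frac1t\sum_{s<t}\Psi(\omega_s)\le C\eta.$$
By (B.1), $\mathbb E_t\Delta\log|u_1|=\eta(h_1-\lambda)+O(\eta^2)$. Since $\log|u_1|$ is bounded above, the same law shows that the time average of $h(\omega_s)$ has upper limit at most $\lambda+C\eta$. The time average of $S$ therefore has lower limit at least $\frac12(\gamma-\lambda)-C\eta$. ∎

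### E.3 Proof of Theorem 5.1

Without A2 we must understand very small networks. Let $\mathsf P$ be the transition operator of $u\mapsto Au/|Au|$ on $\Sigma$ when $r_k=y_k/2$. By (F1) it preserves continuous functions, and $\varphi(u)=\mathbb E\log|Au|$ is continuous.

**Lemma E.2.** *There is a number $\Lambda$, depending on $\eta$, with the following property. For every $\epsilon>0$ there are a continuous function $\psi$ on $\Sigma$ and $s_0>0$ such that, at any width, for all $\theta\in\Theta$ with $|\theta|\le s_0$ and all $i$,*
$$\Big|\,\mathbb E\Delta\big(\log|u_i|+\psi(\hat u_i)\big)-\Lambda\,\Big|\le\epsilon.$$

*Proof.* We first show that $\mathsf P$ has a unique invariant probability measure. We can write
$$Au=\begin{pmatrix}aI&w\\ w^\top&a\end{pmatrix}\begin{pmatrix}\eta g\\ \rho\end{pmatrix},$$
and this matrix has determinant $-a^{d-1}Q(u)$. It is invertible on the compact set $\Sigma'=\{u\in\Sigma:a\ge\frac14,\ Q(u)\ge c\eta^2\}$.

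Fix $u\in\Sigma'$, and consider the event (F2) with label $+1$. On this event all directions near $u$ receive the same vector $g$, which has a positive density on an open ball. Their one-step laws therefore dominate positive densities on overlapping open subsets of the sphere. By compactness, any two sufficiently close points of $\Sigma'$ have one-step laws that are not mutually singular.

Suppose there were two distinct ergodic measures $\pi,\pi'$. Choose a set $B$ with $\pi(B)=1$ and $\pi'(B)=0$. Run chains $u_t,u_t'$ from $\pi$ and $\pi'$ with the same batches. Almost surely, $\mathsf P(u_t,B)=1$ and $\mathsf P(u_t',B)=0$ for all $t$. But Lemma E.1, followed by one step of (F2) and formula (A.2), puts both chains in $\Sigma'$ and arbitrarily close together with positive probability. This is a contradiction.

Let $\Lambda$ be the mean of $\varphi$ under the unique invariant measure. Every weak limit of time-averaged laws is invariant, so $\frac1k\sum_{j<k}\mathsf P^j\varphi\to\Lambda$ uniformly. For $\psi=\sum_{j<k}(1-\frac{j+1}k)\mathsf P^j\varphi$ we have
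$$\varphi+\mathsf P\psi-\psi=\frac1k\sum_{j<k}\mathsf P^j\varphi,$$
which is within $\epsilon/2$ of $\Lambda$ for large $k$. When $|\theta|\le s_0$, the true matrices $A^i$ differ from those defining $\mathsf P$ by $O(s_0^2)$. Uniform continuity of $\psi$ completes the proof. ∎

We now prove the theorem. A neuron with $w_i=0$ is never active and decays as $\rho^t$, so it can be discarded. By Proposition 3.1 we may then assume $\theta_0\in\Theta$.

**Case $\Lambda<0$.** Take $\epsilon=|\Lambda|/2$. While $|\theta|\le s_0$, each process $\log|u_i|+\psi(\hat u_i)$ has bounded increments and drift at most $\Lambda/2$. Apply Lemma B.2 with $n=1$ and take a union bound over the neurons. This gives a number $D$, depending on $m$ and $\eta$, such that with probability at least $\frac12$,
$$|u_i(t)|\le e^{D+\Lambda t/4}|u_i(0)|$$
for all $i$, up to and including the exit time from the ball $|\theta|\le s_0$. If $|\theta_0|\le s_0e^{-D}$, then on this event there is no exit, and $\theta_t\to0$ exponentially.

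At each step, with probability at least $c$, every sample satisfies $y_kf_\theta(x_k)\le0$. Then (A.1) gives $|\theta'|^2\le(1-\eta\lambda)|\theta|^2$. So the smaller ball is reached with probability bounded below uniformly over $\Theta$, and the same is true of exponential convergence to $0\in\mathcal C$. By the Markov property and Lévy's zero–one law, this convergence is almost sure.

**Case $\Lambda\ge0$.** We verify (D.1) with $\kappa=\lambda/5$. Write
$$\Phi_1+4\kappa=(|\bar g_1|-h_1-\kappa)+(\lambda-h_1).$$
The function $\Psi=|\bar g|-h-\kappa$ is negative on $Z_+$. By (C.4), the first bracket contributes at most $CL^4/\eta+C\eta n$ to (D.1).

For the second bracket, note that $h_i=h_1+O(\eta^3)$ for all $i$ when $t<\sigma$. At these times, both $\log|\theta_t|$ and $\log|u_1(t)|$ have drift $\eta(h_1-\lambda)+O(\eta^2)$. Take $\epsilon=\eta^2$ in Lemma E.2, and put $Y_t=\log|\theta_t|+\psi(\hat u_1(t))$. Its drift is at least $-C\eta^2$ whenever $t<\sigma$ and $|\theta_t|\le s_0$.

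Let $\mu_t$ be the martingale part of $Y_t$. Let $t'$ be the last time up to $n\wedge\sigma$ at which $|\theta_t|>s_0$, or zero if there is none. Below, $C'$ may depend on $\eta$ but not on $m$, $\theta_0$ or $n$. Since $|\theta_0|\le R$, we have $Y_{t'}\ge Y_0-C'$. The increments of $Y$ are bounded, so
$$Y_{n\wedge\sigma}\ge Y_0-C'-C\eta^2n-2\max_{t\le n}|\mu_t|.$$
Doob's inequality bounds the mean of the maximum by $C'\sqrt n$. Therefore
$$\mathbb E\sum_{t<n\wedge\sigma}(\lambda-h_1)\le C\eta n+C'\sqrt n.$$
For small $\eta$, (D.1) thus holds for a sufficiently large $n$. The derivation of (E.4) used only (D.1), so $\delta(\theta_t)\to0$ exponentially, almost surely. Since $\operatorname{dist}(\theta_t,\mathcal C)\le R\,\delta(\theta_t)$, the theorem follows. ∎

## Appendix F. Proof of Theorem 5.3

By (A.3),
$$\mathbb E\mathcal L(\theta_{k+1})\le\mathbb E\mathcal L(\theta_k)-\eta\,\mathbb E|\nabla\mathcal L(\theta_k)|^2+C\eta^2.$$
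This proves the claim about the loss. Summing and averaging over $t$ also gives $\mathbb E|\nabla\mathcal L(\theta_{t-n+k})|^2\le C\eta^{3/4}$ for $0\le k<n$. Relabel time so that the window starts at $0$ and ends at $n$.

Let $b_i=\eta\sum_{k<n}|\nabla_i\mathcal L(\theta_k)|$. Let $\mu_i$ be the largest norm of the martingale part of $u_i(k)-u_i(0)$ in the window. By the Cauchy–Schwarz and Doob inequalities,
$$\mathbb E\sum_i(b_i+\mu_i)^2\le C(\eta n)^2\eta^{3/4}+C\eta^2n\le C\eta^{1/2}.\tag{F.1}$$

Call neuron $i$ *good* if $b_i+\mu_i\le|u_i(0)|/2$ and the martingale parts of its processes $J^{kl}$ all stay below one in the window. Given the past at time $0$, the second condition fails with probability at most $C\eta^2n$. By (F.1), the neurons that are not good have expected initial squared norm at most $C\eta^{1/2}$ in total.

Let $z_i=|\nabla_i\mathcal L|/|u_i|=|(G(\bar g_i)-\lambda I)\hat u_i|$. Then $|h_i-\lambda|\le z_i$, and some eigenvalue of $G(\bar g_i)$ is within $z_i$ of $\lambda$. If $z_i<\lambda$, that eigenvalue is $|\bar g_i|$. Since $\Phi_i$ is bounded, in all cases
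$$\Phi_i\le-\lambda+Cz_i.$$
A good neuron keeps at least half its norm, so $\eta\sum_{k<n}z_i\le1$. Lemma B.1(b) then gives $J_k\le C-\lambda\eta k$ for all $k\le n$.

Partition $\Sigma$ into $C(\varepsilon\eta)^{-d}$ cells of diameter at most $\varepsilon\eta$, and group the neurons by their cells at time $0$. Suppose a group contains a good neuron. By Lemma B.1(c) and induction, it satisfies
$$\delta_k\le C_1\varepsilon\eta\,e^{-\lambda\eta k}\tag{F.2}$$
for a constant $C_1$, as long as no step before $k$ has split it.

By Lemma B.1(a), any given group is split at a step where (F.2) holds with conditional probability at most $C\varepsilon$. Put the neurons of such groups into the remainder, together with all neurons that are not good.

The other neurons form clusters satisfying (F.2) at time $n$, which gives the stated diameter. The remainder has expected squared norm at most $C(\varepsilon+\eta^{1/2})$ at time $0$. The same bound holds at time $n$, by $|u_i(n)|\le|u_i(0)|+b_i+\mu_i$ and (F.1). ∎

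## Appendix G. Proofs for Section 6 and the Example

**Proof of Corollary 6.1.** Under a stationary distribution, the law of $\operatorname{dist}(\theta_t,\mathcal C)$ does not depend on $t$. By Theorem 5.1 it must be the point mass at zero. The first inequality follows from Theorem 5.1, the boundedness of the iterates, and the continuity of $\mathcal R$. For the second, a network in $\mathcal C$ outputs zero on a half-space, where its loss is $\log2$. ∎

**Proof of Proposition 6.1.** We have $|\Delta\mathcal L|\le C\eta_k$ at step $k$. In the band $\ell_1\le\mathcal L\le\ell_2$, (A.3) gives $\mathbb E_k\Delta\mathcal L\le-c\eta_k$. For $k\ge t$ and a small constant $b>0$, Hoeffding's lemma yields, in the band,
$$\mathbb E_k\exp(b\Delta\mathcal L/\eta_t)\le\exp\big(-cb\,\eta_k/\eta_t+Cb^2\eta_k^2/\eta_t^2\big)\le1.$$
So an excursion that enters the band from below at step $t$ leaves it from above with probability at most
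$$\exp\big(-b(\ell_2-\ell_1-C\eta_t)/\eta_t\big)\le e^{-c/\eta_t}.$$
Sum over $t<n$. ∎

**Proof of Theorem 6.1.** Let $\alpha>1$, $L_k=\log(1/\eta^{(k)})$ and $\varepsilon_k=\exp(-\kappa\eta^{(k)}n_k/2)$. By Theorem 5.2 and Markov's inequality, epoch $k$ ends with $\delta\le\varepsilon_k$, except with probability at most $2n_k^{-1}\exp(CL_k^5/\eta^{(k)})$.

For large $k$, Theorem 4.1 then gives $\delta\le\sqrt{\varepsilon_k}$ throughout epoch $k+1$, except with probability $C\varepsilon_k^{c/L_{k+1}^4}$. Both error bounds are summable, and the Borel–Cantelli lemma proves part 1.

For $\alpha<1$, Proposition 6.1 bounds the probability of ever exceeding $\ell_2$ by $\sum_kn_ke^{-c/\eta^{(k)}}$. This tends to zero with $\eta$. ∎

**The example of Section 4.** Here $\frac12\mathbb E[y(w\cdot x)_+]=\gamma|w|$. Since $\lambda<\gamma$, a small neuron with $a=|w|$ has lower loss than the zero network. A neuron with $a\le0$ does not, and rescaling shows that an optimal neuron has $|a|=|w|$. So a minimizer of $\mathcal L$ on $\mathcal C$ has the form $(c_iu)_i$ with $a=|w|>0$. It is a critical point of $\mathcal L$, because each $\nabla_i\mathcal L$ is a multiple of the one-neuron gradient.

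Suppose $c_1,c_2>0$, and let $e\perp w$ be a unit vector. Move $w_1$ by $sc_2e$ and $w_2$ by $-sc_1e$. The output changes by $O(s)$, and only on a slab of width $O(s)$ where the residual is $y/2+O(s)$. Hence the risk changes by
$$-\gamma a\big(c_1|c_1w+sc_2e|+c_2|c_2w-sc_1e|-(c_1^2+c_2^2)|w|\big)+O(|s|^3).$$
Including weight decay, $\mathcal L$ changes by $\frac12s^2(c_1^2+c_2^2)(\lambda-\gamma)+O(|s|^3)$. The point is thus a strict saddle. It also has $|\theta|^2\le2(\log2)/\lambda<R^2$, so taking all $c_i>0$ produces points of $\Theta$ with loss below $\min_{\mathcal C}\mathcal L$.

It remains to find a barrier. The gradient extends continuously to the compact set $\overline\Theta$, so its critical values there form a closed set. Cover $\overline\Theta$ by the finitely many manifolds obtained by prescribing which neurons are zero and which of the remaining, nonzero, $w_i$ are collinear. On each, polar coordinates express $\mathcal R$ locally as a sum of smooth integrals over arcs with smoothly varying endpoints. So $\mathcal L$ is smooth on each manifold, and by Sard's theorem the critical values have measure zero. Every interval $(\mathcal L(\theta_0),\min_{\mathcal C}\mathcal L)$ therefore contains a closed interval $[\ell_1,\ell_2]$ without critical values. By compactness, this is a barrier. ∎
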